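# Short Proofs for the Dimension and the Lifted Subtour Facets of the Time-dependent Traveling Salesman Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P_n$ be the time-dependent traveling salesman polytope with $n$ nodes besides the start node. This note gives short proofs of two theorems of Abeledo, Pessoa, Uchoa and Fukasawa: $\dim P_n=n(n-1)(n-2)$ for $n\ge5$, and the lifted subtour elimination cut of a set $S$ defines a facet when $3\le|S|\le n-3$. The proofs use no induction on $n$ or $|S|$, no lists of independent tours and no rank computations. The statement in the authors' talk also includes $|S|=n-2$. It is false in that case, and the range proved here is exact. The same method shows that two-cycle elimination cuts define facets for $n\ge6$.

## 1. The Time-dependent Traveling Salesman Problem (TDTSP)

A salesman leaves node $0$, visits each node of $N=\{1,\dots,n\}$ once, and returns. In the TDTSP, going from $i$ to $j$ at step $t$ has a cost that may vary with $t$. Abeledo, Pessoa, Uchoa and Fukasawa [1] studied the convex hull $P_n$ of the solutions. Their basic theorem gives its dimension, and their first facet theorem concerns a strengthening of the subtour elimination cuts.

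Both are proved below from the definitions (Theorems 1 and 2), followed by their theorem on two-cycle cuts (Theorem 3). Their results on flow decomposition, more general admissible flow constraints and triangle cliques are not treated.

One statement needs a correction. In [1], lifted subtour cuts are said to define facets for $n\ge6$ and $2<|S|<n-1$. Theorem 2 covers all these cases except $|S|=n-2$, and Proposition 4 shows that the cut is not a facet in that case.

## 2. Motivation

The earlier proofs that I know of are inductive.

- **Abeledo, Pessoa, Uchoa and Fukasawa [1]** use induction on $n$ for the dimension, and induction on both $n$ and $|S|$ for the lifted subtour cuts. The journal version is [2]. I could not consult its full text. As I recall, it uses the range $3\le |S|\le n-3$, so I claim no priority for the correction.
- **Dutta and Mahanta (2022) [3]** prove an equivalent dimension formula. They start from a table of 61 tours for $n=5$ and add triangular families of tours at each inductive step.

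Here the dimension comes from swapping two consecutive nodes. The facets come from an identity among four tours, and their proofs do not even need the dimension. The general strategies are borrowed.

- **Berenguer (1979) and Gilmore, Lawler and Shmoys (1985)** showed that all tours of an ordinary TSP have equal cost exactly when the costs have the form $\alpha(i)+\beta(j)$. See Ćustić and Klinz [4] for this history and the analogue for assignments. Section 4 answers the same question for the TDTSP.
- **Aurora and Mehta (2014) [5] and Aurora and Tiwary (2020) [6]** establish facets of the quadratic assignment polytope by connecting non-tight vertices through differences that lie in the span of tight vertices. Sections 5–7 follow this plan.

No result of these papers is used in the proofs.

## 3. The Modified Picard & Queyranne Formulation

We use the formulation of Picard and Queyranne [7], as modified in [1]. There are $n(n-1)^2$ variables $x^t_{i,j}$, for distinct $i,j\in N$ and layers $t=1,\dots,n-1$. The polytope $P_n$ is the convex hull of the nonnegative integer solutions of

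$$\sum_{i}\sum_{j\ne i}x^1_{i,j}=1,$$

$$\sum_{i\ne j}x^t_{i,j}=\sum_{k\ne j}x^{t+1}_{j,k}\qquad(j\in N,\ 1\le t\le n-2),$$

$$\sum_{k\ne j}x^1_{j,k}+\sum_{t=1}^{n-1}\sum_{i\ne j}x^t_{i,j}=1\qquad(j\in N).$$

These solutions correspond to the orderings $\pi=\pi_1\pi_2\cdots\pi_n$ of $N$, called *tours*. The vector $x(\pi)$ has $x^t_{i,j}=1$ exactly when $\pi_t=i$ and $\pi_{t+1}=j$. For an affine function $f$, write $f(\pi)$ for $f(x(\pi))$.

## 4. Polytope Dimension

**Theorem 1.** *If $n\ge5$, then $\dim P_n=n(n-1)(n-2)$.*

*Proof.* Let $K$ be the space of cost arrays $c$ for which
$$c(\pi)=\sum_{t=1}^{n-1}c_t(\pi_t,\pi_{t+1})$$
is the same for all tours. Since $\dim P_n=n(n-1)^2-\dim K$, we must show that $\dim K=n(n-1)$.

*Step 1: every $c\in K$ has a unique representation*
$$c_t(i,j)=\alpha_t(i)+\beta_t(j),\qquad \beta_t(1)=0\qquad(1\le t\le n-1).\tag{1}$$

Let $t\le n-2$ and let $h,i,j,k$ be distinct nodes. Place them consecutively in a tour, starting at position $t$. (If $t=n-2$, ignore $k$ and read $c_n$ as $0$.) Swapping $i$ and $j$ preserves the cost, so
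$$c_t(h,i)-c_t(h,j)=c_{t+1}(j,i)-c_{t+1}(i,j)+c_{t+2}(i,k)-c_{t+2}(j,k).$$
The right side does not involve $h$. As $n\ge5$, any two choices of $h$ admit a common $k$. Hence the left side is a number $d(i,j)$ independent of $h\notin\{i,j\}$. Put $d(i,i)=0$.

Choosing $h\notin\{1,i,j\}$ gives $d(i,j)=d(i,1)-d(j,1)$. So, with $\beta_t(j)=d(j,1)$, the difference $c_t(h,j)-\beta_t(j)$ depends only on $h$. This gives (1) for $t\le n-2$.

For $t=n-1$, apply the same argument to tours read backwards, and move a constant from $\beta_t$ to $\alpha_t$ to get $\beta_t(1)=0$. The representation is unique because (1) forces $\beta_t(j)=c_t(h,j)-c_t(h,1)$ for $h\notin\{1,j\}$.

*Step 2: counting.* For any array of the form (1), set $\alpha_n=\beta_0=0$. Then
$$c(\pi)=\sum_{t=1}^n\omega_t(\pi_t),\qquad\text{where }\omega_t=\alpha_t+\beta_{t-1}.$$
This sum is independent of $\pi$ if and only if every $\omega_t-\omega_1$ is a constant function. Sufficiency is clear, and necessity follows by swapping positions $1$ and $t$.

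Thus $c\in K$ if and only if $\beta_t$ differs from $\alpha_1-\alpha_{t+1}$ by a constant, for $1\le t\le n-1$. That constant is fixed by $\beta_t(1)=0$. So $\alpha_1,\dots,\alpha_{n-1}\in\mathbb R^N$ can be chosen freely and determine everything else. Hence $\dim K=n(n-1)$. ∎

## 5. Separated Rearrangements

Call two sets of positions $I,J$ *separated* if $|p-q|\ge2$ for all $p\in I$ and $q\in J$. Let $\sigma$ permute the positions in $I$ and let $\tau$ permute those in $J$. If $I$ and $J$ are separated, then for every tour $\pi$,
$$x(\pi)+x(\pi\sigma\tau)=x(\pi\sigma)+x(\pi\tau).\tag{2}$$
Indeed, layer $t$ depends only on positions $t$ and $t+1$, and at least one of $\sigma,\tau$ fixes both. Consequently, every affine function satisfies the same identity.

Write a valid inequality as $s(x)\ge0$, where the affine function $s$ is its *slack*. A tour is *tight* if $s(\pi)=0$. A *repair* of a tour is a rearrangement that makes it tight.

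**Lemma.** *Let $f$ be an affine function that vanishes on all tight tours. Let $\pi,\pi'$ have equal slack and agree outside a set $I$ of positions. If $\pi$ has a repair on a set of positions separated from $I$, then $f(\pi)=f(\pi')$.*

*Proof.* Write $\pi'=\pi\sigma$ and let $\tau$ be the repair. Applying (2) to $s$ shows that $\pi\sigma\tau$ is tight, like $\pi\tau$. Applying (2) to $f$ then gives $f(\pi)=f(\pi\sigma)$. ∎

We use the usual facet criterion. The affine functions on $P_n$ that vanish on a nonempty face $F$ form a space of dimension $\dim P_n-\dim F$. So, if both tight and non-tight tours exist, $s\ge0$ defines a facet provided that every affine $f$ vanishing on the tight tours agrees on all tours with a multiple of $s$.

## 6. Lifted Subtour Elimination Cuts

For $S\subset N$ with $1<|S|<n$, the cut of [1] is
$$\sum_{i\in S}\sum_{j\ne i}x^1_{i,j}+\sum_{t=1}^{n-|S|}\sum_{i\notin S}\sum_{j\in S}x^t_{i,j}\ \ge\ 1.\tag{3}$$

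Let $U=N\setminus S$ and $m=|U|$. Call positions $1,\dots,m+1$ the *window*. A *run* is a maximal block of consecutive window positions occupied by nodes of $S$. The left side of (3) counts the runs. The cut is valid because $U$ cannot fill the window, and the tight tours are those with one run.

**Theorem 2.** *If $3\le|S|\le n-3$, then (3) defines a facet of $P_n$.*

*Proof.* Tours with one run and tours with two runs both exist. Let $f$ be affine and vanish on the tours with one run. We show that $f$ is constant on the tours with two runs, and then deduce that it is a multiple of the slack $s$.

*Step 1: four moves.* Let $\pi$ have two runs, the second starting at position $p$. By the Lemma, each move below preserves $f$ whenever its result again has two runs.

| | Move | Repair of $\pi$ |
|---|---|---|
| A | Rearrange positions $p+1,\dots,n$. | Within $1,\dots,p-1$, put the nodes of $S$ last. |
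| B | Rearrange positions $1,\dots,p-2$. | Within $p,\dots,n$, put the nodes of $S$ last. |
| C | If $\pi_2\in S$, swap positions $1$ and $n$. | Within $3,\dots,m+1$, put the nodes of $S$ first. |
| D | If $\pi_1\in S$ and $\pi_2,\pi_n\in U$, rearrange positions $3,\dots,m+1$. | Swap positions $1$ and $n$. |

In each row the two sets of positions are separated. For C and D this uses $m+1\le n-2$, that is, $|S|\ge3$. The repairs for A and C merge the two runs, and the repair for D removes the first run. The repair for B removes the second: at most $p-2$ nodes of $U$ precede position $p$, so enough remain to fill positions $p,\dots,m+1$.

By A, the order of the nodes outside the window does not affect $f$. These nodes include one from $U$, since the window holds at least two from $S$. So we may always put a node of $U$ last, and we do so before each use of D.

*Step 2: a normal form.* Take a tour with two runs, and use B to slide its first run to position $1$. If this run has more than one node, put a node of $U$ last and use C to shorten the run. Repeat until the first run is a single node in position $1$. Then use D to slide the second run to position $3$.

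The tour now begins with $a\,u\,b$, where $a,b\in S$ and $u\in U$. By A, all two-run tours with this beginning have the same value of $f$. Call it $\varphi(a,u,b)$.

*Step 3: $\varphi$ is constant.* Take any distinct $a,a',b\in S$ and distinct $u,v,w\in U$. Fix the other $m-3$ nodes of $U$ in positions $5,\dots,m+1$. The value of $f$ on a two-run tour is then determined by its first four nodes, so we write only those. We have
$$\varphi(a,u,b)=f(a\,u\,b\,v)\overset{\rm D}{=}f(a\,u\,v\,b)\overset{\rm B}{=}f(u\,a\,v\,b)\overset{\rm C}{=}f(a'\,a\,v\,b),$$
where $a'$ is put last before using C. The final value is symmetric in $u$ and $w$, which both lie outside the window. By B, it is also symmetric in $a$ and $a'$. Hence
$$\varphi(a,u,b)=\varphi(a,w,b)=\varphi(a',u,b).$$
Moreover,
$$\varphi(a,u,b)=f(a\,u\,b\,a')\overset{\rm D}{=}f(a\,u\,a'\,b)=\varphi(a,u,a').$$
So changing a single argument preserves $\varphi$. Since $|S|\ge3$, such changes connect all triples $(a,u,b)$ with $a\ne b$. Thus $\varphi$ is a constant $\lambda$.

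*Step 4: more runs.* The affine function $g=f-\lambda s$ vanishes on all tours with at most two runs. Suppose that $g(\pi)\ne0$, and choose such a $\pi$ with the fewest runs. Let $\sigma$ slide its first run rightwards until it meets the second, and let $\tau$ slide its third run leftwards until it meets the second.

These rearrangements act on opposite sides of the second run, so (2) applies. The tours $\pi\sigma$, $\pi\tau$ and $\pi\sigma\tau$ have fewer runs than $\pi$, so $g$ vanishes on them. Then (2) gives $g(\pi)=0$, a contradiction. Hence $f=\lambda s$ on all tours. ∎

## 7. Two-cycle Elimination Cuts

For distinct $i,j\in N$ and $2\le p\le n-1$, the two-cycle cut is
$$x^{p-1}_{i,j}\le\sum_{k\in N\setminus\{i,j\}}x^p_{j,k}.\tag{4}$$
Its slack $s^p_{ij}$ equals $1$ on tours that have $j$ in position $p$ and $i$ not next to it. It equals $0$ on all other tours. Both kinds of tour exist when $n\ge4$.

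**Theorem 3.** *If $n\ge6$, then (4) defines a facet of $P_n$.*

*Proof.* Let $f$ be affine and vanish on the tight tours. It suffices to show that $f$ is constant on the non-tight tours. Let $O$ be the set of positions other than $p-1,p,p+1$.

Swapping $j$ with either neighbor is a repair. By the Lemma, on non-tight tours $f$ is invariant under permutations of $O\setminus\{p+2\}$ and of $O\setminus\{p-2\}$. These two sets cover $O$, and they intersect because $|O|\ge3$. Their permutations therefore generate all permutations of $O$. So on non-tight tours $f(\pi)=\psi(\pi_{p-1},\pi_{p+1})$ for some function $\psi$.

Choose $q,q'\in O$ with $\{p-1,q\}$ separated from $\{p+1,q'\}$, as follows:
$$(q,q')=\begin{cases}(6,\,4)&\text{if }p=2,\\(p-2,\,p+2)&\text{if }3\le p\le n-2,\\(n-3,\,n-5)&\text{if }p=n-1.\end{cases}$$
Put $i$ in position $q'$ and any node $k\notin\{i,j,\pi_{p-1},\pi_{p+1}\}$ in position $q$. Swapping positions $p+1$ and $q'$ is a repair, so swapping positions $p-1$ and $q$ preserves $f$. Thus changing the first argument preserves $\psi$. Exchanging the roles of the two swaps gives the same for the second argument. Such changes connect all ordered pairs of distinct nodes of $N\setminus\{i,j\}$, so $\psi$ is constant. ∎

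The cuts (4) also show that the range in Theorem 2 cannot be enlarged.

**Proposition 4.** *If $n\ge4$ and $|S|\in\{2,\,n-2,\,n-1\}$, then (3) does not define a facet of $P_n$.*

*Proof.* If $|S|=n-1$, the window has two positions, so every tour is tight.

If $|S|=n-2$, take $\{i,j\}=U$ and $p=2$. If $|S|=2$, take $\{i,j\}=S$ and $p=n-1$. In both cases, a tour with $s^p_{ij}=1$ or $s^p_{ji}=1$ has two runs. So the face defined by (3) lies in the proper face $s^p_{ij}=0$. The inclusion is strict, because a tour with $s^p_{ji}=1$ has two runs and satisfies $s^p_{ij}=0$. ∎
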